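\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}
\newcommand{\FIS}{\widehat F_{\mathrm{IS}}}
\newcommand{\FDR}{\widehat F_{\mathrm{DR}}}
\newcommand{\FM}{\widehat F_{\textup{M-DR}}}
\newcommand{\FL}{\widehat F_{\textup{L-DR}}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title{The Uniform Error of Doubly Robust Risk Assessment\\ in Markov Decision Processes}
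\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy risk assessment estimates the CDF of returns once and computes every
risk from that estimate, so its guarantees rest on the sup-norm error. Given an
exact model, the doubly robust (DR) CDF estimator of Huang, Leqi, Lipton and
Azizzadenesheli has at most the variance of importance sampling (IS) at every
threshold. We ask whether it is then also as accurate as IS in sup norm. It is
not, because a trajectory can put a narrow spike in the estimate at its own
return. We determine the worst-case error up to universal constants, jointly in
the sample size $n$, the horizon $H$, and the second moment $\sigma^2$ and maximum
$W$ of the importance weight. When only $\sigma$ is constrained, the error is
$\sigma\sqrt{H/n}$, against $O(\sigma/\sqrt n)$ for IS. On-policy it is
$1/\sqrt n+\sqrt{H\log n}/n$, which disproves the published error bound. The upper
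bound rests on a sub-Gaussian maximal inequality for martingale transforms of
conditional CDFs. Finally, we give a leave-one-out DR estimator that is a valid
CDF and has no tuning parameters. With an exact model it keeps the pointwise
efficiency of DR and has sup-norm error $O(\sigma/\sqrt n+W\log n/n)$ at every
horizon.
\end{abstract}

\section{Introduction}

Off-policy risk assessment (OPRA) uses trajectories logged by a behavior policy to
estimate many risks of a target policy, such as the mean, variance and conditional
value at risk of its return \citep{huang2021,chandak2021}. One estimates the CDF
$F$ of the return and evaluates each risk on the estimate $\widehat F$. A bound on
$\norm{\widehat F-F}$ then controls all Lipschitz risks at once.

For Markov decision processes (MDPs), \citet{huang2022} introduced a doubly robust
(DR) estimator of $F$, and a version, M-DR, that is made into a valid CDF by a
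running maximum. Their case for DR is made one threshold at a time. With an exact
model, $\FDR(t)$ attains their Cram\'er--Rao bound for each $t$, and its variance
is at most that of importance sampling (IS). Their sup-norm bound for DR is weaker
than their bound for IS. They attribute this to the possibility of a bad model,
and leave a tighter bound open.

This suggests a test in the most favorable case. \emph{If the model is exactly
right, is DR at least as accurate as IS in the norm that OPRA uses?} We show that
it is not, and we find the exact order of the loss. Using the exact model can
multiply the number of trajectories needed by the horizon $H$. The cause does not
show in the variance, since the large errors occur at thresholds chosen by the
data. Our contributions are as follows.
\begin{enumerate}
\item A one-state MDP in which the DR estimate from one trajectory has a spike of
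  order $\sqrt H$ at the observed return (\S\ref{sec:digit}), and a sub-Gaussian
  inequality showing that no MDP has taller spikes (\S\ref{sec:maximal}).
\item Matching upper and lower bounds on the worst-case sup-norm error of DR and
  M-DR with an exact model (\S\ref{sec:rate}). The lower bound is a counterexample
  to Lemma~6.2 of \citet{huang2022}.
\item A leave-one-out estimator that removes the horizon dependence and keeps the
  pointwise efficiency. For an arbitrary model, the leading term of its sup-norm
  bound is set by the pointwise variance (\S\ref{sec:loo}).
\item A proof that the loss reaches the risk estimates. Even the plug-in mean of
  M-DR can lose a factor $\sqrt H$ (\S\ref{sec:risk}).
\end{enumerate}

\section{Related Work}

DR estimation of the expected return was developed by \citet{dudik2011} for
contextual bandits, and by \citet{jiang2016} and \citet{thomas2016} for MDPs. With
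an exact model, this estimator is efficient when transitions may depend on the
whole history \citep{jiang2016,kallus2020}. These results concern a scalar, so
uniformity over thresholds does not arise.

\citet{chandak2021} and \citet{huang2021} estimate the CDF by IS. The latter also
give a sup-norm bound for DR in contextual bandits, and ask for one that reflects
the quality of the model. The closest work is \citet{huang2022}, whose estimator
we study. Later work treats likelihood-based estimation of return distributions
\citep{wu2023} and policy learning under general risks \citep{wan2026}. Monotone
corrections of a general function estimator are studied by
\citet{chernozhukov2009} and \citet{westling2020}. Their finite-sample guarantees
compare the corrected estimator with the initial one, whose sup-norm error is the
quantity in question here.

Our single-trajectory problem has a counterpart in Banach space theory.
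\citet{wenzel2004} asked how the UMD constant of the summation operator
$\ell_1\to\ell_\infty$ grows with the length $m$ of the martingale. His
Theorem~10 obtains $\sqrt m$ in an example, through an alternating sum of binary
digits, and shows that there the supremum is essentially attained on the diagonal.
Our Lemma~\ref{lem:digit} is that computation carried out in an MDP.
\citet{lorist2026} recently obtained the separation that motivated Wenzel's
question: $2^m$-dimensional spaces with UMD constant of order $\sqrt m$ and
Hilbert transform constant of order $m$. We therefore claim no priority for the
order $\sqrt m$ of a fixed moment of one transform. The statistical problem needs
sub-Gaussian tails, importance weights, and control of how the spikes of $n$
trajectories overlap. We prove these directly and use no result from those two
papers.

\section{Preliminaries}

\subsection{Problem Setting}

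Consider an MDP with finitely many actions, horizon $H$ and discount
$\gamma\in(0,1]$. A trajectory is $(S_1,A_1,R_1,\dots,S_H,A_H,R_H,S_{H+1})$, and
its return $Z=\sum_{h=1}^H\gamma^{h-1}R_h$ lies in $[0,D]$. We write $\Prob,\E$ for
probability and expectation under the target policy $\pi$, and
$\Prob_\beta,\E_\beta$ under the behavior policy $\beta$. The data are $n$
independent trajectories from $\Prob_\beta$, and the estimand is
$F(t)=\Prob(Z\le t)$.

Both policies are known, and $\beta(a|s)>0$ whenever $\pi(a|s)>0$. The importance
weights are $w_0=1$ and $w_h=\prod_{k\le h}\pi(A_k|S_k)/\beta(A_k|S_k)$. For
$1\le\sigma^2\le W\le\infty$ with $\sigma$ finite, let $\mathcal C(H,\sigma,W)$ be
the class of MDPs and policy pairs with
\[
  \E_\beta[w_H^2]\le\sigma^2,\qquad w_H\le W\ \text{ almost surely}.
\]
Since $(w_h)$ is a $\Prob_\beta$-martingale, every $w_h$ is then at most $W$. The
on-policy case is $\sigma=W=1$.

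The letters $c,C$ denote positive universal constants that may change from line to
line. We identify a function of bounded variation with its signed measure, so
$F(I)$ is the mass of an interval $I$.

\subsection{CDF Martingales}

Reveal a trajectory in $m=2H+1$ steps. Let $\G_0$ be trivial, let $\G_1$ reveal
$S_1$, let $\G_{2h}$ add $A_h$, and let $\G_{2h+1}$ add $(R_h,S_{h+1})$. The density
$d\Prob/d\Prob_\beta$ equals $w_h$ on both $\G_{2h}$ and $\G_{2h+1}$. Put
\[
  M_k(t)=\Prob(Z\le t\mid\G_k),\qquad \Delta_k=M_k-M_{k-1}.
\]
Explicitly, let $F_{h,s}$ and $F_{h,s,a}$ be the CDFs under $\pi$ of the return from
step $h$ onward, and let $z_h=\sum_{k\le h}\gamma^{k-1}R_k$. Then $M_0=F$,
$M_m(t)=\one\{Z\le t\}$, and
\begin{equation}\label{eq:M}
  M_{2h-1}(t)=F_{h,S_h}\Big(\frac{t-z_{h-1}}{\gamma^{h-1}}\Big),\qquad
  M_{2h}(t)=F_{h,S_h,A_h}\Big(\frac{t-z_{h-1}}{\gamma^{h-1}}\Big).
\end{equation}
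Under $\Prob$ this sequence is an instance of the following notion.

\begin{definition}[CDF Martingale]
A CDF martingale is an adapted sequence $M_0,\dots,M_m$ of random CDFs such that
$(M_k(t))_k$ is a martingale for every $t$. Its transform by predictable
multipliers $v_k\in[-1,1]$, which do not depend on $t$, is
$\Phi_k(t)=\sum_{j=1}^k v_j\Delta_j(t)$.
\end{definition}

\subsection{CDF and Risk Estimators}

The IS estimator $\FIS(t)$ is the sample average of $w_H\one\{Z\le t\}$.
Symmetrizing, sorting the returns and applying Doob's $L^2$ inequality gives the
benchmark
\begin{equation}\label{eq:is}
  \E_\beta\norm{\FIS-F}\le 4\sigma/\sqrt n .
\end{equation}

A \emph{model} is a family of CDFs $\ol F_{h,s,a}$, fixed independently of the data,
together with $\ol F_{h,s}=\sum_a\pi(a|s)\ol F_{h,s,a}$. It is \emph{exact} if
$\ol F_{h,s,a}=F_{h,s,a}$ for all $h,s,a$. Define $\ol M_k$ by \eqref{eq:M} with
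$\ol F$ in place of $F$, and set $\ol M_m=M_m$. Unrolled, the DR recursion of
\citet{huang2022} assigns to each trajectory the function
\[
  Y(t)=\ol M_1(t)+\sum_{h=1}^H w_h\big(\ol M_{2h+1}(t)-\ol M_{2h}(t)\big).
\]
With $Y_i$ computed from trajectory $i$, their two estimators are
\[
  \FDR(t)=\frac1n\sum_{i=1}^nY_i(t),\qquad
  \FM(t)=\min\Big\{1,\ \sup_{t'\le t}\FDR(t')\Big\}.
\]
The supremum is nonnegative because $\FDR(-\infty)=0$. Since $F$ is a CDF,
$\norm{\FM-F}\le\norm{\FDR-F}$.

We have $Y(t)-w_H\one\{Z\le t\}=\sum_{h}(w_{h-1}\ol M_{2h-1}(t)-w_h\ol M_{2h}(t))$.
This is a sum of $\Prob_\beta$-martingale differences at the even steps, so DR is
unbiased. With the exact model, the error of one trajectory is
\begin{equation}\label{eq:X}
  X(t)=Y(t)-F(t)=\sum_{h=0}^H w_h\Delta_{2h+1}(t).
\end{equation}
This is a sum of martingale differences at the odd steps. The two sums are
orthogonal, so
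\begin{equation}\label{eq:V}
  V(t):=\E_\beta[X(t)^2]\le\operatorname{Var}_\beta\big(w_H\one\{Z\le t\}\big)\le\sigma^2 .
\end{equation}
For tree-structured MDPs, $V(t)/n$ is the Cram\'er--Rao bound
\citep{jiang2016,huang2022}.

A risk functional $\rho$ is \emph{$L$-Lipschitz} if
$|\rho(F_1)-\rho(F_2)|\le L\norm{F_1-F_2}$ for all CDFs $F_1,F_2$ on $[0,D]$
\citep{huang2021}. One example is the mean, $\mu(F)=\int_0^D(1-F(t))\,dt$.

\section{Spikes in a Single Trajectory}\label{sec:spikes}

On-policy, the sum of all the $\Delta_k$ telescopes to $\one\{Z\le t\}-F(t)$, which
is bounded by one. DR keeps every second term. This lowers the variance, but the
sum no longer telescopes.

\subsection{The Digit MDP}\label{sec:digit}

The \emph{digit MDP} has one state, actions $\{0,1\}$ and $\gamma=1/4$. Both
policies are uniform. The reward is $R_h=2A_h+\xi_h$, where the $\xi_h$ are
independent fair bits. The agent and the environment thus take turns writing the
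binary digits of $Z\in[0,4)$.

\begin{lemma}\label{lem:digit}
In the digit MDP, $X(t)$ has mean zero and variance at most $1/4$ for each fixed
$t$. At the trajectory's own return,
\[
  X(Z)\ge\frac13\sum_{h=1}^H(A_h-\xi_h).
\]
\end{lemma}

A fixed threshold is usually separated from $Z$ after a few digits, and the later
$\Delta_k(t)$ vanish. At $t=Z$ the comparison stays open until the last step, and
the terms add up like a random walk.

\subsection{Maximal Inequality}\label{sec:maximal}

The triangle inequality allows a transform of length $m$ to have height $m$. The
next theorem shows that the random-walk behavior of the example is the worst
possible, both in scale and in tails.

\begin{theorem}\label{thm:max}
For every transform of a CDF martingale and every $x>0$,
\[
  \Prob\Big(\max_{k\le m}\norm{\Phi_k}>x\Big)\le4\exp\Big(-\frac{x^2}{144m}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:spikes}. It first bounds $\Phi_m$ at a threshold
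drawn from $M_m$ itself, by integrating by parts in $t$. The conditional law of the
maximizing threshold is a second CDF martingale. Averaging the two martingales
reduces the supremum to the first bound.

\section{Uniform Error of Doubly Robust CDF Estimation}\label{sec:rate}

In this section the model is exact. The rate is
\begin{equation}\label{eq:rate}
  r=\frac{\sigma}{\sqrt n}+\frac Bn\sqrt{H\log(eN)},
  \qquad\text{where}\quad B=\min\{W,\sigma\sqrt n\},\quad N=\frac{n\sigma^2}{B^2}\ge1 .
\end{equation}
Here $B$ is the largest weight that the sample is likely to contain, and about $N$
trajectories can carry that weight. The second term of $r$ is the height of the
tallest of their spikes.

\subsection{Finite Sample Error Bound}

\begin{theorem}\label{thm:upper}
For every instance in $\mathcal C(H,\sigma,W)$ and every $n\ge1$,
\[
  \E_\beta\norm{\FDR-F}\le Cr,\qquad \E_\beta\norm{\FM-F}\le C\min\{1,r\}.
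\]
\end{theorem}

The proof (Appendix~\ref{app:rate}) shows that spikes of different trajectories
rarely overlap, so only the tallest one matters. On thresholds chosen in advance,
the horizon plays no role.

\begin{lemma}\label{lem:finite}
For every instance in $\mathcal C(H,\sigma,W)$ and every fixed set $T$ of $K$
thresholds,
\[
  \E_\beta\max_{t\in T}|\FDR(t)-F(t)|\le C\Big(\frac\sigma{\sqrt n}+\frac{W\log(2K)}n\Big).
\]
\end{lemma}

\subsection{Lower Bound}

Every factor in \eqref{eq:rate} is needed, including the logarithm.

\begin{theorem}\label{thm:lower}
Let $H\ge2$ and $n\ge\sigma^2$, and suppose that $\sigma^2\ge2$ or $\sigma=W=1$.
There is an instance in $\mathcal C(H,\sigma,W)$ with three states, two actions and
$D=3$ on which, with probability at least $c$,
\[
  \norm{\FDR-F}\ge cr\qquad\text{and}\qquad\norm{\FM-F}\ge c\min\{1,r\}.
\]
\end{theorem}

Unrolling this instance into a tree changes none of the estimators. The bound
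therefore also holds in a setting where DR attains the Cram\'er--Rao bound at every
threshold. The two extreme choices of $W$ give the following rates.

\begin{corollary}\label{cor:rates}
Let $H\ge2$ and $n\ge\sigma^2$. The supremum of $\E_\beta\norm{\FDR-F}$ over
$\mathcal C(H,\sigma,W)$ is of order
\[
  \sigma\sqrt{\frac Hn}\quad\text{if }\sigma^2\ge2,\ W=\infty,
  \qquad\qquad
  \frac1{\sqrt n}+\frac{\sqrt{H\log(en)}}n\quad\text{if }\sigma=W=1 .
\]
For M-DR, the order is the minimum of the same expression and $1$.
\end{corollary}

In the first case, IS reaches a small error $\epsilon$ with $O(\sigma^2/\epsilon^2)$
trajectories by \eqref{eq:is}. DR with the exact model needs
$\Theta(H\sigma^2/\epsilon^2)$.

In the second case, Lemma~6.2 of \citet{huang2022} asserts that
$\norm{\FM-F}\le\sqrt{(72/n)\log(8\sqrt n/\delta)}$ with probability $1-\delta$,
for every $H$. For $H\ge n^2$, Theorem~\ref{thm:lower} gives an error of at least
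$c$ with probability at least $c$. Taking $\delta=c/2$ and $n$ large contradicts
that lemma. Their weighted DR estimator equals DR on-policy, so normalizing the
weights does not remove the effect.

\section{Leave-One-Out CDF Estimation}\label{sec:loo}

\subsection{The L-DR Estimator}

Lemma~\ref{lem:finite} suggests evaluating DR on a grid. A good grid must follow
the unknown $F$. The observed returns do so, but they are where the spikes are. We
use them as the grid and leave out the trajectory that supplied each point. For
$n\ge2$, let
\[
  y_i=\frac1{n-1}\sum_{i'\ne i}Y_{i'}(Z_i),\qquad i=1,\dots,n,
\]
and put $Z_0=-\infty$, $y_0=0$. Define
\[
  \FL(t)=\min\Big\{1,\ \max_{i\ge0:\,Z_i\le t}y_i\Big\}\quad\text{for }t<D,
  \qquad \FL(t)=1\quad\text{for }t\ge D .
\]
This is always a CDF on $[0,D]$. It takes $O(n^2H)$ model evaluations and does not
use $\sigma$ or $W$.

\subsection{Error Bound and Efficiency}

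\begin{theorem}\label{thm:loo}
Consider an instance in $\mathcal C(H,\sigma,W)$ with $W<\infty$. Let $n\ge2$,
$\delta\in(0,1)$ and $\Lambda=\log(2n/\delta)$.
\begin{enumerate}
\item[(a)] If the model is exact, then for each fixed $t$, with probability at least
  $1-\delta$,
  \[ |\FL(t)-\FDR(t)|\le CW\Lambda/n. \]
\item[(b)] If the model is exact, then
  \[ \E_\beta\norm{\FL-F}\le C\Big(\frac\sigma{\sqrt n}+\frac{W\log n}n\Big). \]
\item[(c)] For any model, let $\varepsilon=\sup_{h,s,a}\norm{\ol F_{h,s,a}-F_{h,s,a}}$
  and $\ol V=\sup_t\operatorname{Var}_\beta(Y(t))$. With probability at least
  $1-\delta$,
  \[ \norm{\FL-F}\le C\Big(\sqrt{\frac{\ol V\Lambda}{n}}
     +\frac{W(\Lambda+H\varepsilon)\Lambda}n\Big). \]
\end{enumerate}
\end{theorem}

By part (a), the root mean squared error of $\FL(t)$ is at most
$\sqrt{V(t)/n}+CW\log n/n$. The leading term is that of DR, with constant one. Part
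(b) matches the IS bound \eqref{eq:is} up to a second-order term that does not
involve $H$. Part (c) turns any bound on the pointwise DR variance into a sup-norm
guarantee. It is a model-dependent bound of the kind requested by
\citet{huang2021,huang2022}, obtained for the modified estimator.

\section{Risk Estimation}\label{sec:risk}

A narrow spike has little effect on an integral. By \eqref{eq:V}, the mean computed
from the raw DR estimate has expected error at most $D\sigma/\sqrt n$. The running
maximum, however, widens a spike into a plateau.

\begin{proposition}\label{prop:mean}
In the setting of Theorem~\ref{thm:lower}, suppose that $N\le c\sqrt{H\log(eN)}$.
Then, on the same instance and with probability at least $c$,
\[ \mu(F)-\mu(\FM)\ge c\min\{1,r\}. \]
\end{proposition}

For $W=\infty$ the condition holds once $H$ exceeds a universal constant, and the
plug-in mean has error of order $\min\{1,\sigma\sqrt{H/n}\}$. On-policy, it has
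constant error until $n$ is of order $\sqrt{H\log H}$. The leave-one-out estimator
has guarantees that do not depend on the horizon.

\begin{corollary}\label{cor:risk}
In the setting of Theorem~\ref{thm:loo}, bounds (b) and (c), multiplied by $L$, hold
for $\sup_\rho|\rho(\FL)-\rho(F)|$, where $\rho$ ranges over all $L$-Lipschitz risks.
With the exact model,
\[ \E_\beta|\mu(\FL)-\mu(\FDR)|\le CDW\log n/n . \]
\end{corollary}

\section{Discussion}

Efficiency at each threshold does not make a CDF estimator suitable for OPRA. For
DR with an exact model, the additional cost in the worst case is the second term of
\eqref{eq:rate}. Leaving one trajectory out replaces it with a term that is free of
the horizon.

These are worst-case results, and the hard instances have exponentially many
possible returns. If $Z$ takes only $K$ values, Lemma~\ref{lem:finite} limits the
additional error to $O(W\log(2K)/n)$. The effect is therefore at most logarithmic in
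$H$ on undiscounted benchmarks with bounded integer rewards, such as those of
\citet{huang2022}. We have not determined the sharp dependence on $K$, the sharp
rate of unmodified DR under misspecification, or whether the logarithm in
Theorem~\ref{thm:loo}(b) is necessary.

\appendix

\section{Proofs for Spikes in a Single Trajectory (Section~\ref{sec:spikes})}
\label{app:spikes}

\subsection{The Digit MDP (Proof of Lemma~\ref{lem:digit})}

All weights equal one, so the claim for fixed $t$ follows from \eqref{eq:X} and the
first inequality in \eqref{eq:V}. The initial state is fixed, so $\Delta_1=0$.

Let $u_h=M_{2h-1}(Z)$, so that $u_{H+1}=1$. Returns are ordered lexicographically by
their reward sequences. Before the action, the next reward is uniform on
$\{0,1,2,3\}$. After the action, it is uniform on $\{2A_h,2A_h+1\}$. Hence
\[
  u_h=\frac{2A_h+\xi_h+u_{h+1}}4,\qquad M_{2h}(Z)=\frac{\xi_h+u_{h+1}}2 .
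\]
Summing the first identity over $h$ gives
$3\sum_hu_{h+1}=\sum_h(2A_h+\xi_h)+4(1-u_1)$. Therefore
\[
  X(Z)=\sum_{h=1}^H\frac{u_{h+1}-\xi_h}2=\frac13\sum_{h=1}^H(A_h-\xi_h)+\frac23(1-u_1),
\]
and $u_1\le1$. \qed

\subsection{Maximal Inequality (Proof of Theorem~\ref{thm:max})}

In this subsection the filtration $(\G_k)$ is arbitrary and $M_0$ may be random.
Write $f_k(t)=e^{\lambda\Phi_k(t)}$, with $\Phi_0=0$. We use $e^x\le1+x+x^2$ for
$|x|\le1$.

\begin{lemma}\label{lem:qv}
For $|\lambda|\le1/4$, each fixed $t$ and each $j$,
\[ \E\Big[\sum_{k>j}f_{k-1}(t)\Delta_k(t)^2\Bigm|\G_j\Big]\le2f_j(t). \]
\end{lemma}

\begin{proof}
Suppress $t$ and write $\E'$ for expectation given $\G_{k-1}$. On $[0,1]$ the
function $\psi(x)=1+x(1-x)$ is $1$-Lipschitz with values in $[1,5/4]$. Also
$\E'\psi(M_k)=\psi(M_{k-1})-\E'\Delta_k^2$. Since $\E'\Delta_k=0$,
\begin{align*}
  \E'\big[e^{\lambda v_k\Delta_k}\psi(M_k)\big]
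  &\le\E'\psi(M_k)+\lambda v_k\E'\big[\Delta_k(\psi(M_k)-\psi(M_{k-1}))\big]
     +\tfrac54\lambda^2\E'\Delta_k^2\\
  &\le\psi(M_{k-1})-\big(1-\tfrac14-\tfrac5{64}\big)\E'\Delta_k^2
  \le\psi(M_{k-1})-\tfrac58\E'\Delta_k^2 .
\end{align*}
Multiply by $f_{k-1}$, condition on $\G_j$ and sum over $k>j$. The sum telescopes,
and the quantity in the lemma is at most $\frac85f_j\psi(M_j)\le2f_j$.
\end{proof}

Call a CDF martingale \emph{polygonal} if there is a deterministic finite set of
knots such that every $M_k$ is continuous, linear between consecutive knots, $0$ at
the first knot and $1$ at the last. Away from the knots, the densities $M_k'(t)$
then form a bounded nonnegative martingale.

\begin{lemma}\label{lem:diag}
For a polygonal CDF martingale and every $\lambda\in\R$,
\[ \E\int e^{\lambda\Phi_m}\,dM_m\le e^{4\lambda^2m}. \]
\end{lemma}

\begin{proof}
If $|\lambda|>1/4$, the claim follows from $|\Phi_m|\le m$. Let $|\lambda|\le1/4$ and
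put $a_k=\E\int f_kM_k'\,dt$, so $a_0=1$. We have
$f_k\le f_{k-1}(1+\lambda^2+\lambda v_k\Delta_k)$ and $M_k'=M_{k-1}'+\Delta_k'\ge0$.
Both $\Delta_k(t)$ and $\Delta_k'(t)$ have mean zero given $\G_{k-1}$, so
\[
  a_k\le(1+\lambda^2)a_{k-1}+\lambda\,\E\Big[v_k\int f_{k-1}\Delta_k\Delta_k'\,dt\Big].
\]
The function $\Delta_k$ vanishes at the first and last knots. Integration by parts
gives
\[
  \int f_{k-1}\Delta_k\Delta_k'\,dt=-\frac\lambda2\int f_{k-1}\Delta_k^2\,\Phi_{k-1}'\,dt .
\]
Since $|\Phi_{k-1}'|\le2\sum_{j=0}^{k-1}M_j'$, we obtain
\[
  a_k-a_{k-1}\le\lambda^2a_{k-1}+\lambda^2\sum_{j=0}^{k-1}\E\int f_{k-1}\Delta_k^2M_j'\,dt .
\]
Sum over $k\le p$ and exchange the sums over $j$ and $k$. As $M_j'(t)$ is
$\G_j$-measurable, Lemma~\ref{lem:qv} gives
$\sum_{k>j}\E\int f_{k-1}\Delta_k^2M_j'\,dt\le2a_j$. Thus
$a_p\le1+3\lambda^2\sum_{j<p}a_j$ for every $p\le m$. By induction,
$a_m\le(1+3\lambda^2)^m$.
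\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
We first show that for $\lambda>0$,
\begin{equation}\label{eq:mgf}
  \E\exp\Big(\lambda\sup_t\Phi_m(t)\Big)\le2e^{36\lambda^2m}.
\end{equation}
By right continuity and monotone convergence, it suffices to take the maximum over
finitely many thresholds $t_1<\dots<t_K$. Replace $M_k$ by the linear interpolation
of the values $0,M_k(t_1),\dots,M_k(t_K),1$ at the knots $0,1,\dots,K+1$. This is a
polygonal CDF martingale. Its transform $\Phi_m$ is $m$-Lipschitz and takes the
original values at $1,\dots,K$.

Let $\tau$ be the first maximizer of $\Phi_m$ on $\{1,\dots,K\}$. For $\eta\in(0,1)$,
let $U_l$ be the CDF of the uniform law on $[l,l+\eta]$, and define
\[
  \Gamma_k=\sum_{l=1}^K\Prob(\tau=l\mid\G_k)\,U_l,\qquad Q_k=\frac{M_k+\Gamma_k}2 .
\]
Both are polygonal CDF martingales, and $\Gamma_m=U_\tau$. Let $\Phi^\Gamma$ and
$\Phi^Q$ be their transforms at time $m$, with the same multipliers $v_k$. Then
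$\Phi_m=2\Phi^Q-\Phi^\Gamma$ and $d\Gamma_m\le2\,dQ_m$. H\"older's inequality and
Lemma~\ref{lem:diag} give
\[
  e^{-\lambda m\eta}\,\E e^{\lambda\Phi_m(\tau)}\le\E\int e^{\lambda\Phi_m}d\Gamma_m
  \le\Big(2\E\int e^{3\lambda\Phi^Q}dQ_m\Big)^{2/3}
     \Big(\E\int e^{-3\lambda\Phi^\Gamma}d\Gamma_m\Big)^{1/3}
  \le2e^{36\lambda^2m}.
\]
Letting $\eta\to0$ proves \eqref{eq:mgf}.

Apply Markov's inequality with $\lambda=x/(72m)$, for the multipliers $v_k$ and
$-v_k$. This gives $\Prob(\norm{\Phi_m}>x)\le4e^{-x^2/(144m)}$. To include the
maximum over $k$, use this bound with the predictable multipliers
$v_k\one\{\max_{j<k}\norm{\Phi_j}\le x\}$.
\end{proof}

\section{Proofs for the Uniform Error (Section~\ref{sec:rate})}\label{app:rate}

We use two classical inequalities.
\begin{itemize}
\item For $p\ge2$, transforming a real martingale by predictable multipliers in
  $[-1,1]$ multiplies its terminal $L^p$ norm by at most $p-1$
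  \citep{burkholder1984}. By Doob's inequality, the maximum of the transform obeys
  the same bound with constant $p$.
\item Let $\zeta_i$ be independent and centered, with
  $\sum_i\E|\zeta_i|^p\le\frac{p!}2ub^{p-2}$ for all integers $p\ge2$. Then
  $|\sum_i\zeta_i|\le\sqrt{2ux}+bx$ with probability at least $1-2e^{-x}$. This is
  Bernstein's inequality \citep[Theorem~2.10]{boucheron2013}.
\end{itemize}

\subsection{Decomposition by the Size of the Weight}

Let $w^*=\max_{0\le h\le H}w_h\ge1$ and define the measure
$\nu(I)=\E[w^*\one\{Z\in I\}]$. By the Cauchy--Schwarz and Doob inequalities,
\[ \nu(\R)=\E_\beta[w_Hw^*]\le2\sigma^2,\qquad\text{and}\qquad F\le\nu\le WF . \]
For $j\in\mathbb Z$, put
\[
  \chi_h^j=\one\{2^{j-1}<w_h\le2^j\},\qquad X^j=\sum_{h=0}^Hw_h\chi_h^j\Delta_{2h+1}.
\]
Then $X=\sum_jX^j$, and each trajectory has finitely many nonzero terms. For
$J\subset\mathbb Z$ write $X^J=\sum_{j\in J}X^j$. Let $\XX,\XX^j,\XX^J$ be the sums of
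$X,X^j,X^J$ over the $n$ trajectories, so that $\FDR-F=\XX/n$.

\begin{lemma}\label{lem:scale}
Let $x>0$.
\begin{enumerate}
\item[(i)] For every $j$,
  $\ \Prob_\beta(\norm{X^j}>2^jx)\le32\sigma^24^{-j}e^{-x^2/(144m)}$.
\item[(ii)] Suppose that $2^j\le b$ for all $j\in J$. For every interval $I$, with
  probability at least $1-2e^{-x}$,
  \[ |\XX^J(I)|\le C\big(\sqrt{n\nu(I)x}+bx\big). \]
  For any $K$ intervals of $\nu$-mass at most $u$,
  \begin{equation}\label{eq:maxK}
    \E_\beta\max_I|\XX^J(I)|\le C\big(\sqrt{nu\log(2K)}+b\log(2K)\big).
  \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_j$ be the first $h$ with $\chi_h^j=1$, and let $E_j$ be the event that
there is such an $h$. We have $\{\theta_j=h\}\in\G_{2h}$. On $E_j$ we have
$w^*>2^{j-1}$, so
\begin{equation}\label{eq:Ej}
  \Prob(E_j,\,Z\in I)\le2^{1-j}\nu(I),\qquad\sum_j2^j\,\Prob(E_j,\,Z\in I)\le4\nu(I).
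\end{equation}
Let $|\cdot|$ denote either the sup norm or the absolute mass of $I$, and let
$X^j_{[h]}$ be the partial sum of $X^j$ up to index $h$. Consider the event that
$|X^j_{[h]}|$ exceeds $x$ for the first time at $h$. It belongs to $\G_{2h+1}$, and on
it the density $w_h$ exceeds $2^{j-1}$, because term $h$ is nonzero. Summing over
$h$ gives
\begin{equation}\label{eq:com}
  \Prob_\beta(|X^j|>x)\le2^{1-j}\,\Prob\Big(\max_h|X^j_{[h]}|>x\Big).
\end{equation}

\emph{Part (i).} Under $\Prob(\cdot\mid\theta_j=h)$, the sequence $(M_k)_{k\ge2h}$ is
a CDF martingale and $2^{-j}X^j$ is a transform of it. By Theorem~\ref{thm:max} and
\eqref{eq:com}, the probability in (i) is at most
$2^{1-j}\Prob(E_j)\cdot4e^{-x^2/(144m)}$. By \eqref{eq:Ej},
$\Prob(E_j)\le2^{2-j}\sigma^2$.

\emph{Part (ii).} The variable $X^J(I)$ is centered under $\Prob_\beta$. Consider the
$\Prob$-martingale with differences $\one\{k>2\theta_j\}\Delta_k(I)$, where
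$\theta_j=\infty$ off $E_j$. Its terminal value is
$\one_{E_j}(\one\{Z\in I\}-M_{2\theta_j}(I))$. This value lies in $[-1,1]$, so its
absolute moments of order $p\ge2$ are at most its second moment, which is at most
$\Prob(E_j,Z\in I)$. Orthogonality and \eqref{eq:Ej} give
\[
  \E_\beta X^J(I)^2\le\sum_h\E\big[w_h\Delta_{2h+1}(I)^2\big]
  \le\sum_j2^j\,\Prob(E_j,Z\in I)\le4\nu(I).
\]
For $p\ge3$, we apply \eqref{eq:com}, Burkholder's inequality and \eqref{eq:Ej}:
\[
  \E_\beta|X^j(I)|^p\le2^{1-j}(p2^j)^p\,\Prob(E_j,Z\in I)\le4p^p2^{j(p-2)}\nu(I).
\]
Since $\sum_{j\in J}2^{j(1-2/p)}\le5b^{1-2/p}$, Minkowski's inequality yields
$\E_\beta|X^J(I)|^p\le4(5p)^pb^{p-2}\nu(I)$. As $p^p\le e^pp!$, Bernstein's inequality
gives the tail bound. A union bound and integration of the tail give
\eqref{eq:maxK}.
\end{proof}

\subsection{Error Upper Bounds (Proofs of Theorem~\ref{thm:upper} and
Lemma~\ref{lem:finite})}

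The argument is chaining with brackets, in the manner of \citet{ossiander1987}. The
chain for each weight scale stops once two trajectories are unlikely to oscillate
much in the same cell.

\paragraph{Removing atoms.}
Reveal an independent uniform variable $\omega\in[0,1]$ at the last step, and let
$U=F(Z-)+\omega(F(Z)-F(Z-))$. Under $\Prob$, $U$ is uniform on $[0,1]$, and
$\{Z\le t\}=\{U\le F(t)\}$ almost surely for each $t$ \citep{ruschendorf2009}. A
$\Prob$-null event in $\G_{2h+1}$ is $\Prob_\beta$-null on $\{w_h>0\}$. So $X(t)$ is
$\Prob_\beta$-almost surely the value at $F(t)$ of the process \eqref{eq:X} built from
$U$. Suprema may be taken over rational $t$, and Lemma~\ref{lem:scale} did not use
that $Z$ is a sum of rewards. We may therefore assume that $Z$ is uniform on $[0,1]$
under $\Prob$. Each $X^j$ then vanishes outside $(0,1)$, and $\nu$ has no atoms.

For $l\ge0$, partition $[0,1)$ into $2^l$ intervals of equal $\nu$-mass, called the
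cells of level $l$. These partitions are nested. Let $t_l$ be the left endpoint of
the level-$l$ cell containing $t$, so $t_0=0$. As $t$ varies, the link
$(t_{l-1},t_l]$ ranges over at most $2^l$ sets, each of $\nu$-mass at most
$2\sigma^22^{-l}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to show that $\E_\beta\norm\XX\le Cnr$. Choose $j_0$ with
$B\le2^{j_0}<2B$.

\emph{Step 1: weights above $2^{j_0}$.} If $B=W$, there are none. Otherwise
$B=\sigma\sqrt n$, and integrating Lemma~\ref{lem:scale}(i) gives
\[
  \sum_{j>j_0}\E_\beta\norm{\XX^j}\le Cn\sigma^2\sqrt m\sum_{j>j_0}2^{-j}\le CB\sqrt m .
\]

For the other scales write $j=j_0-s$ with $s\ge0$, and note that
$n\sigma^24^{-j}\le4^sN$. Set $l(s)=\lceil2\log_2(4^smN)\rceil$ and decompose
\[
  \XX^j(t)=\sum_{l=1}^{l(s)}\XX^j\big((t_{l-1},t_l]\big)+\XX^j\big((t_{l(s)},t]\big).
\]

\emph{Step 2: the links.} At level $l$, collect the scales
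$J_l=\{j_0-s:l(s)\ge l\}$, and let $b_l=\max_{j\in J_l}2^j$. Apply \eqref{eq:maxK} to
$\XX^{J_l}$. The expected supremum of the sum of all links is at most
\[
  C\sum_{l\ge1}\Big(\sigma\sqrt{nl2^{-l}}+b_ll\Big)
  \le C\sigma\sqrt n+CB\sum_{s\ge0}2^{-s}l(s)^2\le C\sigma\sqrt n+CB\log^2(mN).
\]
Now $\log^2(mN)\le C(\sqrt m+\sqrt N)$ and $B\sqrt N=\sigma\sqrt n$. The links thus
contribute at most $C(\sigma\sqrt n+B\sqrt m)$.

\emph{Step 3: the remainders.} Fix $j=j_0-s$. For a cell $I$ of level $l(s)$ with left
endpoint $a$, let
\[ O_{i,I}=2^{-j}\sup_{t\in I}|X_i^j(t)-X_i^j(a)| . \]
Because each $M_k$ is monotone, $2^jO_{i,I}$ is at most the value of
$\sum_hw_h\chi^j_h(M_{2h}(I)+M_{2h+1}(I))$ on trajectory $i$. The $\Prob_\beta$-mean of
this sum is $2\sum_h\Prob(\chi_h^j=1,Z\in I)$, which is at most $2m\,2^{1-j}\nu(I)$ by
\eqref{eq:Ej}. Hence
\begin{equation}\label{eq:osc}
  n\,\E_\beta O_{1,I}\le8m\,4^sN\,2^{-l(s)} .
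\end{equation}
Nonnegative numbers $o_i$ satisfy
$(\sum_io_i)^2\le(\max_io_i)\sum_io_i+\sum_{i\ne i'}o_io_{i'}$, and therefore
\[ \sum_io_i\le\max_io_i+\Big(\sum_{i\ne i'}o_io_{i'}\Big)^{1/2}. \]
We apply this in each cell. By Jensen's inequality, independence and \eqref{eq:osc},
\[
  \E_\beta\max_I\Big(\sum_{i\ne i'}O_{i,I}O_{i',I}\Big)^{1/2}
  \le\Big(\sum_I(n\,\E_\beta O_{1,I})^2\Big)^{1/2}\le8m\,4^sN\,2^{-l(s)/2}\le8 .
\]
By Lemma~\ref{lem:scale}(i) and a union bound over $i$,
\[
  \E_\beta\max_{i,I}O_{i,I}\le2^{1-j}\,\E_\beta\max_i\norm{X_i^j}\le C\sqrt{m\log(e4^sN)} .
\]
Multiply by $2^j\le2^{1-s}B$ and sum over $s$. The remainders contribute at most
$CB\sqrt{m\log(eN)}$. Since $m\le3H$, the three steps give the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Assume $W<\infty$. Every scale that occurs has $2^j\le2W$, so \eqref{eq:maxK} applies
to $\XX$ with $b=2W$. Chain down to level $l_*=\lceil\log_2(1+n\sigma^2/W^2)\rceil$.
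The links contribute at most $C(\sigma\sqrt n+Wl_*^2)\le C(\sigma\sqrt n+W)$. The $K$
remaining intervals $(t_{l_*},t]$, $t\in T$, have $\nu$-mass at most $2W^2/n$. By
\eqref{eq:maxK} they contribute at most $CW\log(2K)$. Divide by $n$.
\end{proof}

\subsection{Error Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

\begin{lemma}\label{lem:many}
Let $X_1,\dots,X_k$ come from $k\ge1$ independent trajectories of the digit MDP with
horizon $\ell\ge1$. With probability at least $c$, some $t\in[0,4)$ satisfies
\[ \sum_{i=1}^kX_i(t)\ge c\big(\sqrt k+\sqrt{\ell\log(ek)}\big). \]
\end{lemma}

\begin{proof}
Let $\kappa_i=\sum_h(A_h-\xi_h)$ on trajectory $i$. Then $\kappa_i+\ell$ is binomial
with parameters $(2\ell,1/2)$. The standard lower bound on binomial tails gives
universal constants $c_1>0$ and $C_1\ge1$ with
$\Prob(\kappa_i\ge a)\ge c_1e^{-C_1a^2/\ell}$ for $0\le a\le\ell$. Set
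$a=\sqrt{\ell\log(ek)/C_1}$.

\emph{Case $a\le6\sqrt k$.} Let $t$ be the largest possible return with $R_1=0$. Then
$X(t)=\one\{A_1=0\}(\one\{\xi_1=0\}-\frac12)$. The sum of $k$ copies is symmetric, with
variance $k/8$ and fourth moment at most $3(k/8)^2$. By the Paley--Zygmund inequality
it is at least $\sqrt k/4$ with probability at least $1/24$. This suffices.

\emph{Case $a>6\sqrt k$.} Here $a\le\ell$, since otherwise
$a<a^2/\ell\le\log(ek)\le2\sqrt k$. So $p:=\Prob(\kappa_i\ge a)\ge c_1/(ek)$. Put
$k'=\min\{k,\lfloor1/p\rfloor\}$, so that $c\le k'p\le1$. Some $i\le k'$ has
$\kappa_i\ge a$ with probability $1-(1-p)^{k'}\ge k'p/2$.

Given trajectory $i$, the sum $\sum_{i'\ne i}X_{i'}(Z_i)$ is centered and has variance
at most $k/4$. It is below $-\sqrt k$ with conditional probability at most $1/4$. The
probability that this happens for some $i\le k'$ with $\kappa_i\ge a$ is thus at most
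$k'p/4$. By Lemma~\ref{lem:digit}, with probability at least $k'p/4$ there is an $i$
with
\[ \sum_{i'=1}^kX_{i'}(Z_i)\ge\frac a3-\sqrt k\ge\frac a6 . \]
Since $a>6\sqrt k$, this suffices as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $n\ge\sigma^2$ and $W\ge\sigma^2$, we have $B\ge\sigma^2$. Let
$q=\sigma^2/(2B)\le1/2$ and $\gamma=1/4$. The MDP starts in a fixed state with two
actions.
\begin{itemize}
\item Action $1$ has probability $q$ under $\pi$ and $q/B$ under $\beta$. It pays $0$
  and leads to the digit MDP for the remaining $\ell=H-1$ steps.
\item Action $0$ pays $3$ and leads to an absorbing state with reward $0$.
\end{itemize}
After the first step both policies are uniform. The weight is $B$ after action $1$
and at most $1$ after action $0$. So $w_H\le W$, and
$\E_\beta w_H^2=\E w_H\le\sigma^2/2+1-q\le\sigma^2$ in both cases of the theorem.
Returns lie in $[0,1)$ after action $1$ and equal $3$ after action $0$. In particular
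$F\le q$ on $[0,3)$.

A trajectory that starts with action $0$ has $X=0$. For one that starts with action
$1$, $X(t)$ is $B$ times the error of the digit MDP at $4t$. The number $k$ of such
trajectories is binomial with mean $nq/B=N/2\ge1/2$. By the Paley--Zygmund
inequality, $k\ge N/4$ with probability at least $1/12$. On this event $k\ge1$ and
$\log(ek)\ge c\log(eN)$.

Condition on the first actions and apply Lemma~\ref{lem:many}. Since
$B\sqrt N/n=\sigma/\sqrt n$ and $\ell\ge H/2$, there is a universal $c_0>0$ such that,
with probability at least $c$,
\begin{equation}\label{eq:tstar}
  \FDR(t^*)\ge F(t^*)+c_0r\qquad\text{for some }t^*\in[0,1).
\end{equation}
As $F(t^*)\le1/2$, we also get $\FM(t^*)-F(t^*)\ge\min\{1/2,c_0r\}$.
\end{proof}

\section{Proofs for Leave-One-Out CDF Estimation (Section~\ref{sec:loo})}

Put $\eta=W\Lambda/n$. We use two facts repeatedly. First, apply
Lemma~\ref{lem:scale}(ii) with $b=2W$, $x=3\Lambda$ and $\nu\le WF$. If $\bar X$ is the
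average of $n$ or $n-1$ independent copies of the exact-model error $X$, then for each
fixed interval $I$,
\begin{equation}\label{eq:rel}
  |\bar X(I)|\le C\big(\sqrt{\eta F(I)}+\eta\big)\le F(I)+C\eta
\end{equation}
except with probability $2e^{-3\Lambda}$.

Second, define the gap $g(t)=\min_{i\ge0:\,Z_i\le t}\,(F(t)-F(Z_i))$. For fixed $t$
and $u>0$,
\begin{equation}\label{eq:gap}
  \Prob_\beta(g(t)>u)\le e^{-nu/W}.
\end{equation}
Indeed, $g(t)>u$ requires that $F(t)>u$ and that no observed return falls in
$\{z\le t:F(z)\ge F(t)-u\}$. This set has $\Prob$-mass at least $u$, and hence
$\Prob_\beta$-mass at least $u/W$.

\subsection{Pointwise Efficiency (Proof of Theorem~\ref{thm:loo}(a))}

For $t\ge D$ both estimators equal one, so let $t<D$. Let $\bar X$ be the average of
all the $X_i$, and let $\bar X_{-i}$ omit trajectory $i$. For $Z_i\le t$, put
$g_i=F(t)-F(Z_i)$. The following statements hold together with probability at least
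$1-2(2n+3)e^{-3\Lambda}\ge1-\delta$.
\begin{enumerate}
\item $|\bar X_{-i}((Z_i,t])|\le g_i+C\eta$ for all $i\ge1$ with $Z_i\le t$. This is
  \eqref{eq:rel}, conditionally on trajectory $i$.
\item $|X_i(t)|\le CW\Lambda$ for all $i$, by Lemma~\ref{lem:scale}(ii) for one
  trajectory. Hence $|\bar X_{-i}(t)-\bar X(t)|=|\bar X(t)-X_i(t)|/(n-1)\le C\eta$.
\item $|\bar X(t)|\le\min\{F(t),1-F(t)\}+C\eta$. This is \eqref{eq:rel} for
  $(-\infty,t]$ and $(t,\infty)$, since $X(\R)=0$.
\item $g(t)\le3\eta$, by \eqref{eq:gap}.
\end{enumerate}
For $i\ge1$ with $Z_i\le t$,
\[ y_i=F(t)-g_i+\bar X_{-i}(t)-\bar X_{-i}\big((Z_i,t]\big). \]
Statements 1 and 2 therefore give
\[ \FDR(t)-2g_i-C\eta\le y_i\le\FDR(t)+C\eta . \]
By statement 3, the same holds for $i=0$, where $y_0=0$ and $g_0=F(t)$. By statement 4,
the maximum of these $y_i$ is within $C\eta$ of $\FDR(t)$. Statement 3 also gives
$\FDR(t)\le1+C\eta$, so truncation at one changes the maximum by at most $C\eta$. \qed

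\subsection{Uniform Error (Proof of Theorem~\ref{thm:loo}(b))}

Let $q_k=\inf\{t:F(t)\ge k/n\}$ for $k=1,\dots,n$. Both $\FL$ and $F$ are CDFs, so
\[
  \norm{\FL-F}\le\frac1n+\max_k\max_{t\in\{q_k-,\,q_k\}}|\FL(t)-F(t)| .
\]
By Fatou's lemma, part (a) and Lemma~\ref{lem:finite} also hold for left limits. Apply
(a) at these $2n$ points with $\delta=1/(2n^2)$. Except with probability $1/n$, $\FL$ is
within $CW\log n/n$ of $\FDR$ at all of them. On the exceptional event the error is at
most one. Lemma~\ref{lem:finite} with $K=2n$ completes the proof. \qed

\subsection{Arbitrary Models (Proof of Theorem~\ref{thm:loo}(c))}

Fix $t$ and let $\zeta=Y(t)-F(t)$. This variable is centered and has variance at most
$\ol V$. Each $\ol M_k$ is within $\varepsilon$ of $M_k$, so
$|\zeta-X(t)|\le3HW\varepsilon$, where $X$ is the exact-model error. By
Lemma~\ref{lem:scale}(ii) for one trajectory, we can choose
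$b=3HW\varepsilon+CW\Lambda$ with $\Prob_\beta(|\zeta|>b)\le\delta/(4n^2)$. By the
Cauchy--Schwarz inequality, the mean of $\zeta\one\{|\zeta|\le b\}$ is at most
$\sqrt{\ol V}/n$ in absolute value.

Condition on trajectory $i$ and take $t=Z_i$. Except with probability $\delta/(4n)$,
truncation at $b$ changes none of the other $n-1$ terms. Bernstein's inequality for
the truncated terms then gives, with probability at least $1-\delta/(2n)$,
\[ |y_i-F(Z_i)|\le C\Big(\sqrt{\frac{\ol V\Lambda}n}+\frac{b\Lambda}n\Big). \]
Take a union bound over $i$. By the definition of $\FL$,
\[ \norm{\FL-F}\le\max_i|y_i-F(Z_i)|+\sup_tg(t). \]
For any $t$, let $k=\lfloor nF(t)\rfloor$. If $k=0$, then $g(t)<1/n$. Otherwise
$q_k\le t$ and $F(t)-F(q_k)<1/n$, so $g(t)\le g(q_k)+1/n$. By \eqref{eq:gap},
$\max_kg(q_k)\le\eta$ except with probability $ne^{-\Lambda}=\delta/2$. \qed

\section{Proofs for Risk Estimation (Section~\ref{sec:risk})}

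\subsection{Plug-in Mean of M-DR (Proof of Proposition~\ref{prop:mean})}

Use the instance of Appendix~\ref{app:lower}, and suppose that
$N\le c_0\sqrt{H\log(eN)}$. Since $B/n=\sigma^2/(BN)$, this gives
$c_0r\ge\sigma^2/B=2q$. Hence $u:=\min\{1,c_0r\}\ge2q$. On the event \eqref{eq:tstar} we
have $\FM\ge u$ on $[1,3)$. Also $\FM\ge0$ and $F\le q$ on $[0,3)$. Therefore
\[ \mu(F)-\mu(\FM)=\int_0^3(\FM-F)\,dt\ge2u-3q\ge\frac u2 , \]
which is the claim. \qed

\subsection{Risk Estimates from L-DR (Proof of Corollary~\ref{cor:risk})}

The first claim follows from the definition of a Lipschitz risk. For the second,
integrating the tail bound in Theorem~\ref{thm:loo}(a) gives
$\E_\beta|\FL(t)-\FDR(t)|\le CW\log n/n$ for every $t$. Integrate this over
$t\in[0,D]$. \qed

\end{document}
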